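# A Short Recovery Proof for Heuristic Corruption Thresholding and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

Heuristic corruption thresholding (*RHCT*) fits a linear model to adversarially corrupted responses without knowing how many are corrupted. The main theorem of Zhang, Lei, Zhao, Boedihardjo, and Lu asserts that it converges geometrically under a spectral condition on the data. As printed, that theorem is false: its proof takes for granted two properties of the chosen threshold, and we give a counterexample for the failure of each. We then prove the theorem assuming a single consequence of those two properties, which one extra comparison in the algorithm enforces. The spectral condition, its constants, and the order of the iteration bound are unchanged. The proof is short and self-contained. It tracks one scalar and uses only the normal equations, a count at the median, and elementary inequalities.

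Additional Key Words and Phrases: Robust regression, hard thresholding, adversarial corruption, recovery guarantee

## 1 INTRODUCTION

A few corrupted responses can ruin a least-squares fit. A natural remedy is to discard the samples with large residuals and fit again. The *RHCT* algorithm of Zhang et al. [8] does this repeatedly, deciding from the residuals how many samples to keep. Their main result [8, Theorem 5.4] states that the iterates converge geometrically to the true coefficients.

A proof of such a result faces two difficulties. (1) *The algorithm may keep too many samples.* The retained corrupted samples then cannot be matched with discarded uncorrupted ones, as they are when the corruption ratio is known. (2) *The number of retained samples varies.* Estimates from different iterations must therefore be put on a common scale. This article makes the following contributions:

— *Giving a short proof of recovery.* We show that the norm of the retained corruption, divided by the number of retained samples, contracts at every iteration. The comparison of total residuals [8, Lemmas 5.1–5.3] and the two quadratic inequalities of [8] are not needed.

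— *Correcting the statement.* The printed theorem is false, so it cannot be proved verbatim. We add one condition on the threshold, called (T) below, which is implicit in the original argument. Our theorem covers every run of *RHCT* that satisfies (T). It needs no condition on the run once the algorithm tests (T).

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 describes the algorithm and condition (T). Section 5 contains the entire proof, Section 6 gives the counterexamples, and Section 7 concludes. Dense noise is treated in Appendix A.

## 2 RELATED WORK

The relevant work falls into two groups, according to how the retained samples are chosen.

### 2.1 Thresholding at a Prescribed Level

Bhatia et al. [1] analyzed alternating fitting and thresholding when an upper bound on the corruption ratio is known. The spectral properties used below, and the idea of tracking the retained corruption, come from their work. Shen and Sanghavi [5] obtained a contraction factor equal to twice a ratio of subset eigenvalues. Case 1 of our proof is the exchange argument from this line of work. Haddock et al. [2] and Steinerberger [6, Lemma 1] bound a residual quantile by counting the uncorrupted equations above it. We use the same count at the median.

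### 2.2 Thresholding at an Estimated Level

Refitting after deleting residuals above a multiple of an estimated scale is classical; see Johansen and Nielsen [3] for an asymptotic analysis. Our scale is that of least trimmed squares [4], and capping residuals at a quantile is the familiar device of Winsorization.

The *RHCT* algorithm has a conference predecessor [10], and the residual comparison in [8, Lemma 5.3] also appears in [7]. The variant in [9] restricts the index $\tau_o$ defined below to the upper half of the sample, and our counterexamples do not concern that variant. We know of no proof of the theorem other than its authors', and of no earlier correction.

## 3 PROBLEM FORMULATION

Let $X\in\mathbb R^{p\times n}$ and
$$y=X^T\beta^*+u,$$
where $u$ has $k=\gamma n$ nonzero entries and $0<\gamma<1/2$. The uncorrupted set is $S_*=\{i:u_i=0\}$. A subscript $S\subseteq[n]$ selects entries of a vector or columns of a matrix. Norms are Euclidean for vectors and spectral for matrices. Fix an invertible matrix $\Sigma_0^{-1/2}$ and put $\tilde X=\Sigma_0^{-1/2}X$.

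Let $s=(1-\alpha)n\ge n/2$ be an integer such that the algorithm always keeps at least $s$ samples. In [8], $s$ is the smallest number kept during the run. The choice $s=\lceil n/2\rceil$ is always valid.

*Definition 3.1 (SSC and SSS Properties [1]).* The matrix $\tilde X$ has subset strong convexity (*SSC*) constant $\zeta=\zeta_{1-\alpha}>0$ and subset strong smoothness (*SSS*) constant $\kappa=\kappa_\gamma$ if, for all $v\in\mathbb R^p$,
$$\|\tilde X_S^Tv\|^2\ge\zeta\|v\|^2\ \text{ when }|S|\ge s,\qquad \|\tilde X_A^Tv\|^2\le\kappa\|v\|^2\ \text{ when }|A|\le k.$$

The constants of the theorem are
$$\rho=\frac\kappa\zeta,\qquad \lambda=1+\frac{128\gamma}{1-2\gamma},\qquad \eta=(1+\sqrt2)\sqrt\lambda\,\rho,\qquad \mu=\frac{\omega\sqrt\kappa}{\zeta},$$
where $\omega=\|\Sigma_0^{-1/2}\|$. The hypothesis of [8, Theorem 5.4] is
$$\frac{\kappa_\gamma}{\zeta_{1-\alpha}}<\frac{\sqrt2-1}{\sqrt\lambda},\qquad\text{that is,}\quad\eta<1.\tag{1}$$
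Its conclusion is that $\|\beta^t-\beta^*\|\le\epsilon$ after $O(\log_{1/\eta}(\mu\|u\|/\epsilon))$ iterations.

Two notational points need care. In [8], $\gamma$ is the uncorrupted fraction in Lemma 5.3, where $\lambda$ arises, but the corrupted fraction in Theorem 5.4. We use the latter meaning throughout. Also, [8] omits the factor $\omega$. It is needed because rescaling $\Sigma_0$ changes $\sqrt\kappa/\zeta$ but not the iterates. For $\Sigma_0=I$, our $\mu$ is at most theirs.

## 4 METHODOLOGY

Section 4.1 recalls the algorithm, and Section 4.2 states the correction.

### 4.1 Heuristic Corruption Thresholding

Starting from $S_0=[n]$, the algorithm repeats
$$\beta^{t+1}=\arg\min_\beta\|y_{S_t}-X_{S_t}^T\beta\|,\qquad r^{t+1}=|y-X^T\beta^{t+1}|,\qquad S_{t+1}=\mathcal H_{\tau_{t+1}}(r^{t+1}).\tag{2}$$
Here $\mathcal H_\tau(r)$ is the index set of the $\tau$ smallest entries of $r$, with ties broken arbitrarily. As in [8], the analysis concerns the iterates and not the stopping tolerance.

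To choose the size, sort the residuals as $r_{(1)}\le\dots\le r_{(n)}$. For a candidate $\tau>\lceil n/2\rceil$, let $m_\tau$ be the mean of the $\tau-\lceil n/2\rceil$ smallest squared residuals. Let $\tau_o$ be the index $j$ for which $r_{(j)}^2$ is closest to $m_\tau$. The candidate is *feasible* if
$$r_{(\tau)}\le\frac{2\tau}{\tau_o}\,r_{(\tau_o)}.\tag{3}$$
*RHCT* [8, Algorithm 1] examines candidates in increasing order of
$$\mathcal L(\tau)=\frac{(r_{(\tau)}+1)(n-\tau)}{\tau\,(r_{(n)}-r_{(\tau)})}$$
and takes the first feasible one. If it finds none, it takes $\lceil n/2\rceil$. The rule underlying the adaptive variant *RACT* [8, Equation (8)] takes the largest feasible candidate.

### 4.2 The Threshold Condition

Let $\sigma(r)$ be the root mean square of the $\lceil n/2\rceil$ smallest residuals. Our condition is
$$r^t_{(\tau_t)}\le 8\,\sigma(r^t)\qquad\text{for every }t\ge1\text{ with }\tau_t>n-k.\tag{T}$$

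At these same iterations, the derivation of [8, Equation (11)] asserts that $\tau_o\ge\tau/4$. It then appeals to the definition of $\tau_o$ as though $r_{(\tau_o)}^2\le m_\tau$. Together with (3), these two properties imply (T):
$$r_{(\tau)}\le8r_{(\tau_o)}\le8\sqrt{m_\tau}\le8\sigma(r).$$
Section 6 shows that either property can fail, and that neither alone saves the theorem.

To enforce (T), it suffices to require $r_{(\tau)}\le8\sigma(r)$ in addition to (3). This test uses no knowledge of $\gamma$. The fallback size needs no test, since $\lceil n/2\rceil\le n-k$.

## 5 THEORETICAL RECOVERY ANALYSIS

We first combine *SSC* and *SSS* into one inequality, and then apply it to a single fit. Put $\ell=\rho s$, so that $\ell\le\rho|S|$ whenever $|S|\ge s$.

**Lemma 5.1.** *If $w=X^Tv$, $|A|\le k$, and $|S|\ge s$, then $\|w_A\|^2\le\ell\,\|w_S\|^2/|S|$. Moreover, $k\le\ell$.*

*Proof.* Let $S'$ index the $s$ entries of $w_S$ of smallest magnitude. Since $X^T$ and $\tilde X^T$ have the same range, $\|w_A\|^2\le\rho\|w_{S'}\|^2\le\rho s\|w_S\|^2/|S|$. For the second claim, take $w\ne0$ and $S=[n]$, and let $A$ index the $k$ entries of largest magnitude. □

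**Lemma 5.2.** *Suppose $k\le n/4$ and $|S|\ge s$. Let $\beta$ be the least-squares fit on $S$, and put $e=X^T(\beta-\beta^*)$, $r=|u-e|$, and $a=\|u_S\|/|S|$. Then*
$$\|e_A\|\le\ell a\ \text{ for all }|A|\le k,\qquad \|e_S\|^2\le\ell a^2|S|,\qquad \sigma(r)^2\le\ell a^2.$$

*Proof.* Let $b=\|e_{S\setminus S_*}\|$. The vector $e_S$ is an orthogonal projection of $u_S$, and $u$ vanishes on $S_*$. Hence $b\le a|S|$ and
$$\|e_S\|^2=\langle e_S,u_S\rangle\le ab|S|.$$
Lemma 5.1 now gives $\|e_A\|^2\le\ell ab$ for all $|A|\le k$. Taking $A=S\setminus S_*$ yields $b\le\ell a$, and the first two claims follow.

Let $q=r_{(\lceil n/2\rceil)}$. At least $n/2\ge2k$ residuals are at least $q$, so there is a set $A\subseteq S_*$ of size $k$ on which $|e_i|=r_i\ge q$. Capping all residuals at $q$ leaves the $\lceil n/2\rceil$ smallest unchanged, and $|S|\ge\lceil n/2\rceil$. The corrupted samples contribute at most $kq^2\le\|e_A\|^2$ to the sum of capped squares. Therefore
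$$\begin{aligned}|S|\,\sigma(r)^2\le\sum_{i\in S}\min(r_i,q)^2&\le\|e_{S\cap S_*}\|^2+\|e_A\|^2\\&\le ab|S|+b(\ell a-b)\le\ell a^2|S|.\end{aligned}\tag{4}$$
The last step uses $b\le a|S|$ and $\ell a-b\ge0$. □

**Theorem 5.3.** *Assume (1). Let iteration (2) use any sizes $\tau_t\ge s$ that satisfy (T). Then, for all $t\ge0$,*
$$\|\beta^{t+1}-\beta^*\|\le\mu\,\eta^{2t/3}\,\|u\|.$$
*In particular, $\beta^{t+1}$ is $\epsilon$-accurate once $t\ge\frac32\log_{1/\eta}(\mu\|u\|/\epsilon)$.*

*Proof.* Lemma 5.1 gives $\gamma\le\rho$. If $\gamma>1/4$, then $\lambda>65$ and $\eta>1$. So $k\le n/4$, and Lemma 5.2 applies to $S=S_t$.

Put $a_t=\|u_{S_t}\|/|S_t|$. We claim that $a_{t+1}\le\eta^{2/3}a_t$. Write $\tau=\tau_{t+1}$, $r=r^{t+1}$, and $B=S_{t+1}\setminus S_*$. Then
$$\tau a_{t+1}=\|u_B\|\le\|e_B\|+\|r_B\|\le\ell a_t+\|r_B\|.\tag{5}$$

*Case 1: $\tau\le n-k$.* At least $|B|$ uncorrupted samples are discarded. Let $A$ consist of $|B|$ of them. Their residuals are no smaller than those in $B$, so $\|r_B\|\le\|e_A\|\le\ell a_t$. By (5), $a_{t+1}\le2\rho a_t\le\eta a_t$.

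*Case 2: $\tau>n-k$.* By (T), $\|r_B\|\le8\sqrt k\,\sigma(r)\le8\sqrt{k\ell}\,a_t$. By (5),
$$a_{t+1}\le\rho(1+8g)\,a_t,\qquad\text{where } g=\sqrt{k/(\rho\tau)}\le1.$$
Since $24g\le12+12g^2$ and $g^3\le g^2$, we have $(1+8g)^3\le13+716g^2$. Also $\rho<\sqrt2-1$ and $k/\tau\le\gamma/(1-2\gamma)$. Thus
$$\rho^3(1+8g)^3\le\rho^2\Big(13\rho+716\,\frac k\tau\Big)\le5.6\,\rho^2\lambda\le\eta^2.$$

This proves the claim, and so $\|u_{S_t}\|\le na_t\le\eta^{2t/3}\|u\|$. Finally, *SSC* and Lemma 5.2 give
$$\|\beta^{t+1}-\beta^*\|\le\frac{\omega\|e_{S_t}\|}{\sqrt\zeta}\le\omega\sqrt{\frac\rho\zeta}\,\|u_{S_t}\|=\mu\|u_{S_t}\|.\qquad\square$$

## 6 COUNTEREXAMPLES

This section shows that (T) cannot be deleted from Theorem 5.3, even when the sizes are chosen by *RHCT*.

### 6.1 Setup

Take $p=1$, $\beta^*=0$, and $\Sigma_0=1$. Choose $n,k,z,c$ from either column of Table 1, and put
$$D=n-k-z-1+c^2,\qquad\bar\beta=\frac{k-1}{4D}.$$
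The $n-k$ uncorrupted samples have $y_i=0$. Among them, $z$ have $x_i=0$, one has $x_i=c$, and the rest have $x_i=1$. Of the corrupted samples, $k-1$ have $(x_i,y_i)=(1,\bar\beta+\frac14)$. The last sample is $(x_n,y_n)=(0,1)$.

Table 1. Two Instances, Evaluated at the Candidate $\tau=n-1$

| Quantity | Instance I | Instance II |
|---|---|---|
| $(n,k,z)$ | $(100,\,2,\,1)$ | $(24000,\,2002,\,5999)$ |
| $c$ | $\sqrt{47/48}$ | $0.9999$ |
| $m_\tau/\bar\beta^2=(c^2+\frac n2-2-z)/(\frac n2-1)$ | $47/48$ | $0.50004\ldots$ |
| $\tau_o$ | $2$ | $6000$ |
| $r_{(\tau)}/\bar\beta=D/(k-1)$ | $<97$ | $<7.996$ |
| $2\tau c/\tau_o$ | $>97.9$ | $>7.998$ |
| $s$ | any of $50,\dots,99$ | $n-1$ |
| $\rho$ | $<2/47$ | $<2002/17998$ |
| $\lambda$ | $11/3$ | $<13.82$ |
| $\rho\sqrt\lambda$ | $<0.082$ | $<0.4136$ |

### 6.2 Failure of Recovery

**Proposition 6.1.** *Both instances satisfy (1), yet unmodified RHCT has $\beta^t=\bar\beta\ne\beta^*$ for every $t\ge1$. The same holds for the rule that takes the largest feasible size.*

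*Proof.* Since $D\bar\beta=(k-1)/4$ and $x_n=0$, the fit on either $[n]$ or $[n-1]$ is $\bar\beta$. Its sorted residuals are
$$\underbrace{0,\dots,0}_{z},\quad c\bar\beta,\quad\underbrace{\bar\beta,\dots,\bar\beta}_{n-k-z-1},\quad\underbrace{\tfrac14,\dots,\tfrac14}_{k-1},\quad1.$$

The candidate $n$ is infeasible. Indeed, $m_n\le\bar\beta^2$ forces $r_{(\tau_o)}\le\bar\beta$, and $r_{(\tau_o)}=0$ unless $\tau_o>z$. The right side of (3) is thus at most $2n\bar\beta/(z+1)<0.26$, while the left side is $1$.

For the candidate $n-1$, the unique squared residual closest to $m_\tau$ is $c^2\bar\beta^2$. Hence $\tau_o=z+1$, and Table 1 verifies (3). For every $\tau\le n-2$,
$$\mathcal L(\tau)\ge\frac2{n-2}>\frac5{3(n-1)}=\mathcal L(n-1).$$
Both rules therefore keep $[n-1]$ at every iteration.

In dimension one, we may take $\kappa$ to be the sum of the $k$ largest $x_i^2$, and $\zeta$ the sum of the $s$ smallest. This gives the bounds on $\rho$ in Table 1. Condition (1) follows from the last row, since $\sqrt2-1>0.4142$. □

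In Instance I, $r_{(\tau_o)}^2\le m_\tau$ holds but $\tau_o\ge\tau/4$ fails. The ratio $\|r_{S_t}\|^2/\|r_{S_*}\|^2=1+D/(k-1)$ exceeds $97$, whereas [8, Lemma 5.3] claims that it is at most $\lambda=11/3$.

In Instance II, $\tau_o\ge\tau/4$ holds but $r_{(\tau_o)}^2\le m_\tau$ fails. The same ratio is below $9$, so the conclusion of that lemma holds. Here the original proof breaks at step (d) of [8, Equation (15)], which drops the term $(\lambda-1)\|e_{S_*\cap S_{t+1}}\|^2$.

## 7 CONCLUSION

The recovery theorem for *RHCT* is false without a further condition on the threshold. Under (T), which is implicit in the original argument and enforceable by one comparison, it holds with the original spectral condition and order of iteration bound. The proof reduces to the contraction of $\|u_{S_t}\|/|S_t|$. It makes no use of the heuristic objective $\mathcal L$, so it applies to any rule for choosing sizes $\tau_t\ge s$ that satisfies (T).

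## APPENDIX

## A ADDITIONAL THEORETICAL ANALYSIS

The same argument tolerates an arbitrary dense noise vector.

**Theorem A.1.** *Let $y=X^T\beta^*+u+\varepsilon$, keep the other assumptions of Theorem 5.3, and put $\theta=\eta^{2/3}$. Then*
$$\|\beta^{t+1}-\beta^*\|\le\mu\theta^t\|u\|+\frac{31\,\omega\|\varepsilon\|}{(1-\theta)\sqrt\zeta}.$$

*Proof.* Write $\nu=\|\varepsilon\|$ and $S=S_t$. By linearity, $X^T(\beta^{t+1}-\beta^*)=e+f$, where $e$ and $f$ are the predictions obtained by fitting $u$ and $\varepsilon$ on $S$. The bounds on $e$ in Lemma 5.2 and its proof are unchanged.

Put $\xi=\varepsilon-f$, so that $r=|u-e+\xi|$. Orthogonality gives $\|f_S\|,\|\xi_S\|\le\nu$. Lemma 5.1 then gives $\|\xi_A\|\le2\nu$ for $|A|\le k$.

The first line of (4) holds with $e-\xi$ in place of $e$, for some $A\subseteq S_*$ of size $k$. Its second line and the triangle inequality yield
$$\sigma(r)\le\sqrt\ell\,a_t+\nu\sqrt{5/|S|}.$$

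The right side of (5) gains a term $2\nu$. The bound on $\|r_B\|$ gains $2\nu$ in Case 1, and $8\nu\sqrt{5k/|S|}\le13\nu$ in Case 2. Since $\tau\ge n/2$, we obtain $a_{t+1}\le\theta a_t+30\nu/n$, and hence
$$\|u_{S_t}\|\le\theta^t\|u\|+\frac{30\nu}{1-\theta}.$$
By *SSC*, $\|\beta^{t+1}-\beta^*\|\le\mu\|u_{S_t}\|+\omega\nu/\sqrt\zeta$. The result follows because $\mu\le\omega/\sqrt\zeta$. □

## REFERENCES

[1] Kush Bhatia, Prateek Jain, and Purushottam Kar. 2015. Robust regression via hard thresholding. In *Advances in Neural Information Processing Systems 28*. 721–729.

[2] Jamie Haddock, Deanna Needell, Elizaveta Rebrova, and William Swartworth. 2020. Quantile-based iterative methods for corrupted systems of linear equations. arXiv:2009.08089.

[3] Søren Johansen and Bent Nielsen. 2013. Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* 1 (2013), 53–70.

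[4] Peter J. Rousseeuw. 1984. Least median of squares regression. *Journal of the American Statistical Association* 79 (1984), 871–880.

[5] Yanyao Shen and Sujay Sanghavi. 2019. Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.

[6] Stefan Steinerberger. 2021. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554.

[7] Xuchao Zhang, Shuo Lei, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. 2018. Robust regression via online feature selection under adversarial data corruption. In *Proceedings of ICDM'18*. 1440–1445. Extended version: arXiv:1902.01729.

[8] Xuchao Zhang, Shuo Lei, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. 2019. Robust regression via heuristic corruption thresholding and its adaptive estimation variation. *ACM Transactions on Knowledge Discovery from Data* 13, 3, Article 28 (2019).

[9] Xuchao Zhang, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. 2017. Online and distributed robust regressions under adversarial data corruption. In *Proceedings of ICDM'17*. 625–634. arXiv:1710.00904.

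[10] Xuchao Zhang, Liang Zhao, Arnold P. Boedihardjo, and Chang-Tien Lu. 2017. Robust regression via heuristic hard thresholding. In *Proceedings of IJCAI'17*. 3434–3440.
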